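# Beyond Greedy in k-Extendible Systems: Matroid Rank and Assignment Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestre proved that the greedy algorithm is a $\frac1k$-factor approximation for linear objectives over $k$-extendible systems. The guarantee falls to $\frac1{k+1}$ if a matroid constraint is added or the objective is monotone submodular. We recover almost all of this loss for one class of objectives, and about half of it for another. Both algorithms are deterministic, use only oracle access to the system, and run in polynomial time for fixed $k$ and $\epsilon$.

The first is a $\frac1{k+\epsilon}$-factor algorithm for monotone submodular functions whose multiset of marginal gains does not depend on the order of insertion. These include linear functions, on which the algorithm coincides with Greedy, and all matroid rank functions. In particular, the factor holds for finding a largest set that is independent in both a $k$-extendible system and an arbitrary matroid. It is optimal up to $\epsilon$ in the oracle model.

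The second algorithm allows arbitrary nonnegative weights when the additional matroid is a partition or transversal matroid, and more generally handles explicitly given assignment valuations. Its factor is $1-e^{-1/k}-\epsilon$.

## 1 Introduction

How much more can we ask of an algorithm before the guarantee of the greedy method has to be given up? We study this question for $k$-extendible systems.

A *subset system* $(E,\mathcal L)$ consists of a set $E$ of $n$ elements and a nonempty family $\mathcal L$ of subsets of $E$ that is closed under taking subsets. We call the members of $\mathcal L$ *feasible*, and from now on reserve the word *independent* for matroids. Roughly, the system is $k$-extendible if room for a new element can always be made by discarding at most $k$ old ones. Given positive weights, Greedy scans the elements from heaviest to lightest and keeps each one that fits. Mestre [15] introduced these systems and proved that Greedy attains the factor $\frac1k$ on them. The factor also follows from the rank quotient bound of Korte and Hausmann [13].

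For linear objectives the number $\frac1k$ cannot be raised. Feldman, Harshaw and Karbasi [7] showed that, when $\mathcal L$ is given by an oracle, no polynomial time algorithm attains the factor $\frac1{k-\epsilon}$, even for unit weights. An improvement must therefore reach a larger class of problems.

The first extensions one would try already cost a full unit in the denominator. If the solution must also be independent in a matroid, the system is $(k+1)$-extendible and Mestre's theorem gives $\frac1{k+1}$. For monotone submodular objectives the greedy factor is again $\frac1{k+1}$ [9, 3], and the factor $1-e^{-1/k}$ cannot be exceeded by any constant [7].

More is known when the system has additional structure. For the intersection of $k+1$ matroids, Lee, Sviridenko and Vondrák [14] obtain $\frac1{k+\epsilon}$ with arbitrary weights. For large $k$ this was improved by Singer and Thiery [16, 17] and by Feldman and Ward [8], and Hajiaghayi and Mittal [10] recently reached $\frac{4-o(1)}k$. These algorithms rely on exchange properties of the individual matroids. By the lower bound of [7], their gains over Greedy do not extend to all extendible systems. For a general $k$-extendible system together with one matroid, we know of no published factor that is better than $\frac1{k+1}$ by a constant, even for unit weights and a partition matroid.

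Our main result extends Mestre's factor, up to $\epsilon$, from linear functions to *order-invariant* functions. These are the monotone submodular functions for which reordering the elements of a set only permutes their marginal gains. Matroid rank functions are examples. Thus, for unit weights, an additional matroid constraint is essentially free: the factor is $\frac1{k+\epsilon}$, matching the lower bound of [7].

The algorithm replaces the insertion step of Greedy by a bounded exchange that enlarges the span of the solution. In the analysis we replace more and more of the current solution by elements of an optimal one. We then use extendibility to shrink this large replacement to one of bounded size. The argument is related to short augmenting paths for matroid intersection [5] and to Haxell's alternating trees [11]. Running a local search inside each weight class, from the heaviest class down, is an idea used in [16].

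We then turn to arbitrary weights. Suppose that $E$ is split into groups and that a solution may take at most one element from each. For this problem we obtain the factor $1-e^{-1/k}-\epsilon$. Since
$$\frac{1}{1-e^{-1/k}}<k+\frac12+\frac1{12k},$$
this removes about half of the extra unit. For $k=2$ the factor rises from $\frac13$ to $0.393$. The result extends to transversal matroids and assignment valuations, given by their bipartite graphs. It does not cover arbitrary weights with an arbitrary matroid.

The second algorithm discounts each weight according to a forecast of the optimal solution, and corrects the forecast by online gradient descent [18]. Moving a trial vector toward an unknown optimum is also the basis of the round-or-cut scheme in [10].

## 2 Augmentations in k-Extendible Systems

Throughout, $k$ is a positive integer, $\mathcal L$ and all matroids are given by oracles, and $X+a$ stands for $X\cup\{a\}$.

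**Definition 1 ([15]).** *A subset system is $k$-extendible if, whenever $C\subseteq D\in\mathcal L$, $a\notin C$ and $C+a\in\mathcal L$, some $Y\subseteq D\setminus C$ with $|Y|\le k$ satisfies $(D\setminus Y)+a\in\mathcal L$.*

We use the definition through the following standard consequence; see, for example, the proof of Lemma 4.3 in [6].

**Lemma 1.** *Let $C$ and $D$ be feasible in a $k$-extendible system. There is a set $Z\subseteq D\setminus C$ with $|Z|\le k|C\setminus D|$ such that $C\cup(D\setminus Z)$ is feasible.*

*Proof.* Write $C\setminus D=\{a_1,\dots,a_m\}$ and $C_t=(C\cap D)\cup\{a_1,\dots,a_t\}$. Put $D_0=D$. Given a feasible $D_{t-1}\supseteq C_{t-1}$, Definition 1 supplies $Y_t\subseteq D_{t-1}\setminus C_{t-1}$ of size at most $k$ such that $D_t=(D_{t-1}\setminus Y_t)+a_t$ is feasible. We have $D_t\supseteq C_t$ and $Y_t\subseteq D\setminus C$. Take $Z=\bigcup_tY_t$. $\square$

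Now let $M$ be a matroid on $E$ with rank function $r$ and closure operator $\mathrm{cl}$. We say that $X$ *spans* $X'$ if $X'\subseteq\mathrm{cl}(X)$.

**Definition 2.** *Let $S$ be feasible and independent in $M$. A $p$-augmentation of $S$ in $M$ is a feasible independent set $S'$ that spans $S$ and satisfies $|S'|=|S|+1$ and $|S'\setminus S|\le p$.*

Exhaustive search finds a $p$-augmentation, or shows that none exists, in $n^{O(p)}$ time. For the rest of the paper we fix an integer $d\ge1$ and set
$$p=(k+1)^{d-1},\qquad \sigma=1+k+\dots+k^{d-1},\qquad \kappa=k+\frac1\sigma .$$

**Theorem 1.** *Let $(E,\mathcal L)$ be $k$-extendible and let $M$ be a matroid on $E$. Suppose that $S$ is feasible, is independent in $M$, and has no $p$-augmentation. Then:*

*(i) every feasible independent set $O$ satisfies $|O|\le\kappa|S|$;*

*(ii) every feasible set $O$ satisfies*
$$|S|\ \ge\ \frac d{d+1}\,\min_{X\subseteq O}\Big(r(X)+\frac{|O\setminus X|}k\Big).$$

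The expression in (ii) resembles the bounds that Aharoni and Haxell [2] and Aharoni and Berger [1] derive by topological methods. Theirs are existence theorems under Hall-type conditions. Here we compare against one feasible set $O$, and the point is that $S$ can be computed.

To prove the theorem, fix a feasible set $O$. We construct two chains
$$S=S_0\supseteq S_1\supseteq\dots\supseteq S_d,\qquad \emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_d\subseteq O$$
such that every $S_i\cup A_i$ is feasible and spans $S$. This holds for $i=0$. Given $S_i$ and $A_i$, apply Lemma 1 with $C=S_i\cup A_i$ and $D=O$, and put $A_{i+1}=O\setminus Z$. Then $A_i\subseteq A_{i+1}$ and
$$S_i\cup A_{i+1}\in\mathcal L,\qquad |O\setminus A_{i+1}|\le k|S_i|. \tag{1}$$
Let $S_{i+1}$ be an inclusion-minimal subset of $S_i$ such that $S_{i+1}\cup A_{i+1}$ spans $S$.

The set $S_i\cup A_i$ may be very far from $S$. The next lemma shows that a bounded exchange can nevertheless imitate it. We first use the lemma and then prove it.

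**Lemma 2.** *If $A_d\not\subseteq\mathrm{cl}(S)$, then $S$ has a $p$-augmentation.*

*Proof of Theorem 1.* By Lemma 2, every $A_i$ lies in $\mathrm{cl}(S)$, so $r(S_i\cup A_i)=|S|$. For $i\ge1$, minimality implies that no $s\in S_i$ is spanned by $(S_i\setminus\{s\})\cup A_i$. Hence
$$r(A_i)=|S|-|S_i|. \tag{2}$$

If $O$ is independent, then $|A_{i+1}|=r(A_{i+1})$, and (1) and (2) give
$$|O|\le |S|-|S_{i+1}|+k|S_i|\qquad(0\le i<d).$$
Multiply the $i$th inequality by $k^{d-1-i}$ and add. The sum telescopes:
$$\sigma|O|\le\sigma|S|+k^d|S_0|-|S_d|\le(\sigma+k^d)|S|=(k\sigma+1)|S|.$$
This proves (i).

For (ii), let $\rho$ be the minimum in the statement. The choice $X=A_{i+1}$ gives $\rho\le|S|-|S_{i+1}|+|S_i|$. Adding these $d$ inequalities yields $d\rho\le(d+1)|S|$. $\square$

*Proof of Lemma 2.* Let $j\le d-1$ be the smallest index with $A_{j+1}\not\subseteq\mathrm{cl}(S)$, and pick $a\in A_{j+1}\setminus\mathrm{cl}(S)$. The flat $F=\mathrm{cl}(S+a)$ has rank $|S|+1$ and contains $S\cup A_j$. We prove the following claim for $i=j,j-1,\dots,0$.

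> There are $Y\subseteq S$ and $B\subseteq F$, with both $|Y|+1$ and $|B|$ at most $(k+1)^{j-i}$, such that $(S_i\setminus Y)\cup A_i\cup B$ is feasible and spans $F$.

For $i=j$, take $Y=\emptyset$ and $B=\{a\}$. The resulting set spans $S+a$, and it is feasible by (1).

Suppose that $Y$ and $B$ satisfy the claim for some $i\ge1$. Put
$$C=(S_i\setminus Y)\cup A_i\cup B,\qquad D=(S_{i-1}\setminus Y)\cup A_i .$$
The set $D$ is feasible by (1). Moreover, $C\setminus D\subseteq B$ and $D\setminus C\subseteq S$. Lemma 1 therefore gives $Z\subseteq S$ with $|Z|\le k|B|$ such that $U=C\cup(D\setminus Z)$ is feasible. Since $C\subseteq U\subseteq F$, the set $U$ has rank $|S|+1$.

Let $Y'=Y\cup Z$ and $R=(S_{i-1}\setminus Y')\cup A_{i-1}$. Then $R\subseteq U$. Because $S_{i-1}\cup A_{i-1}$ spans $S$, we have $r(R)\ge|S|-|Y'|$. So there is a set $B'\subseteq U$ with $|B'|\le|Y'|+1$ such that $R\cup B'$ spans $F$. The set $R\cup B'$ is feasible because it lies in $U$. Finally,
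$$|Y'|+1\le|Y|+1+k|B|\le(k+1)^{j-i+1}.$$
Thus $Y'$ and $B'$ satisfy the claim for $i-1$.

For $i=0$ the claim provides a feasible set $(S\setminus Y)\cup B\subseteq F$ that spans $F$, with $|B|\le p$. Any maximal independent subset of it is a $p$-augmentation of $S$. $\square$

## 3 A $\frac1{k+\epsilon}$-Approximation for Order-Invariant Functions

Let $f:2^E\to\mathbb R_{\ge0}$ be given by a value oracle, with $f(\emptyset)=0$. Write $f(a\mid X)=f(X+a)-f(X)$. The function is *monotone submodular* if $f(a\mid X)$ is nonnegative and does not increase as $X$ grows. The *gains* of a sequence $a_1,\dots,a_m$ of distinct elements are the numbers $f(a_i\mid\{a_1,\dots,a_{i-1}\})$.

**Definition 3.** *A monotone submodular function with $f(\emptyset)=0$ is order-invariant if, for every $X\subseteq E$, all orderings of $X$ have the same multiset of gains.*

A linear function gives each element a fixed gain. An order-invariant function allows the elements to trade their gains with one another.

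**Theorem 2.** *Let $(E,\mathcal L)$ be $k$-extendible and let $f$ be order-invariant. In $n^{O(p)}$ time, SPAN-GREEDY finds a feasible set $S$ with $f(S)\ge f(O)/\kappa$ for every feasible $O$. In particular, the factor $\frac1{k+\epsilon}$ is attained in polynomial time for fixed $k$ and $\epsilon>0$. If $f$ is linear with positive weights, the algorithm is Greedy.*

The algorithm works with one matroid for each possible gain. For $\theta>0$, let $r_\theta(X)$ be the number of gains of $X$ that are at least $\theta$.

**Lemma 3.** *Let $f$ be order-invariant. Each $r_\theta$ is the rank function of a matroid $M_\theta$. If $\theta\le\theta'$, then $\mathrm{cl}_\theta(X)\subseteq\mathrm{cl}_{\theta'}(X)$ for all $X$, and every independent set of $M_{\theta'}$ is independent in $M_\theta$. If $\theta_1>\dots>\theta_h$ are the distinct positive gains of $E$ and $\theta_{h+1}=0$, then*
$$f=\sum_{j=1}^h(\theta_j-\theta_{j+1})\,r_{\theta_j}. \tag{3}$$

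*Proof.* For $a\notin X$, order $X+a$ with $a$ last. We see that $r_\theta(X+a)-r_\theta(X)$ is 1 if $f(a\mid X)\ge\theta$, and 0 otherwise. This difference does not increase as $X$ grows, so $r_\theta$ is a matroid rank function.

Its closure operator is $\mathrm{cl}_\theta(X)=\{a:f(a\mid X)<\theta\}$, and a set is independent exactly when all its gains are at least $\theta$. Both comparisons between $M_\theta$ and $M_{\theta'}$ follow.

Any ordering of $X$ extends to one of $E$, so each positive gain of $X$ is some $\theta_i$. This gain contributes $\sum_{j\ge i}(\theta_j-\theta_{j+1})=\theta_i$ to the right side of (3). $\square$

A chain of matroids whose closures are nested in this way is known as a flag matroid [4].

```
SPAN-GREEDY(L, f)
1  find the distinct positive gains θ_1 > ... > θ_h of E
2  S ← ∅
3  for j = 1, ..., h
4      do while S has a p-augmentation S' in M_{θ_j}
5             do S ← S'
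6  return S
```

**Fig. 1.** A $\frac1\kappa$-factor algorithm for order-invariant functions

*Proof of Theorem 2.* By Lemma 3, the set $S$ is independent in $M_{\theta_j}$ when phase $j$ begins, so line 4 is well defined. At the end of that phase, apply Theorem 1(i) to a maximal $M_{\theta_j}$-independent subset of $O$. This gives
$$r_{\theta_j}(S)=|S|\ge r_{\theta_j}(O)/\kappa. \tag{4}$$

An augmentation $S'$ made in a later phase $i$ satisfies $S\subseteq\mathrm{cl}_{\theta_i}(S')\subseteq\mathrm{cl}_{\theta_j}(S')$. Hence $r_{\theta_j}(S')\ge r_{\theta_j}(S)$. The output therefore satisfies $r_{\theta_j}(S)\ge r_{\theta_j}(O)/\kappa$ for all $j$ at once, and (3) gives $f(S)\ge f(O)/\kappa$.

If $f$ is linear, then $M_\theta$ is free on the elements of weight at least $\theta$, and all other elements are loops. An augmentation must then contain $S$, so it inserts one element and removes none. The insertions occur in order of nonincreasing weight, as in Greedy.

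It remains to bound the running time. There are at most $n$ phases and at most $n$ augmentations, and each rank can be computed with $n$ value queries. The total time is $n^{O(p)}$. Since $\sigma\ge d$, a sufficiently large constant $d$ gives $\kappa\le k+\epsilon$. $\square$

For $k\ge2$ and $\epsilon\le1$ it suffices to take $d=1+\lceil\log_k\frac1\epsilon\rceil$, in which case $p\le(k+1)/\epsilon^2$.

### 3.1 Examples of Order-Invariant Functions

**An additional matroid.** Under a matroid rank function $r$, every ordering of $X$ has $r(X)$ gains equal to 1, and the rest are 0. So $r$ is order-invariant, and the output of SPAN-GREEDY is independent in the matroid.

**Corollary 1.** *For fixed $k$ and $\epsilon>0$, there is a polynomial time $\frac1{k+\epsilon}$-factor algorithm for finding a largest set that is feasible in a $k$-extendible system and independent in a matroid.*

The lower bound of [7] applies already when the matroid is free. Thus neither Theorem 2 nor Corollary 1 can hold with a constant factor above $\frac1k$.

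**Diminishing returns within groups.** Partition $E$ into groups $G_1,\dots,G_m$. Let $r_i$ be a matroid rank function on $G_i$, and let $\phi_i$ be concave and nondecreasing with $\phi_i(0)=0$. Consider
$$f(X)=\sum_i\phi_i\big(r_i(X\cap G_i)\big).$$
An element of $G_i$ gains $\phi_i(t)-\phi_i(t-1)$ if it raises the rank in its group to $t$, and gains nothing otherwise. So $f$ is order-invariant. One special case is scheduling in which a group lists the ways of running a job and each job pays its profit once.

**Serving almost every group.** Theorem 1(ii) shows that the factor $k$ disappears if some feasible set serves every group $k$ times.

**Corollary 2.** *Let the elements of a $k$-extendible system be partitioned into $m$ groups, and suppose that some feasible set $O$ contains at least $k$ elements of each. Then a feasible set meeting at least $\frac d{d+1}m$ groups can be found in $n^{O(p)}$ time.*

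*Proof.* Run SPAN-GREEDY on the rank function $r$ that counts the groups met. If $X\subseteq O$ meets $t$ groups, then $r(X)+|O\setminus X|/k\ge t+(m-t)=m$. Apply Theorem 1(ii). $\square$

## 4 A $(1-e^{-1/k}-\epsilon)$-Factor Algorithm for Weighted Rainbow Sets

Let $E$ be partitioned into groups, and write $G(a)$ for the group of $a$. A set is *rainbow* if it has at most one element in each group. The weights $w:E\to\mathbb Q_{\ge0}$ may now differ within a group.

**Theorem 3.** *For fixed $k$ and $\epsilon>0$, there is a deterministic polynomial time $(1-e^{-1/k}-\epsilon)$-factor algorithm for finding a maximum weight feasible rainbow set in a $k$-extendible system.*

Let $O$ be an optimal solution, and put $\gamma=1-e^{-1/\kappa}$. Discard all elements that have zero weight or are infeasible on their own; if none remain, the problem is trivial. Scale the weights so that the largest is 1. Then $w(O)\ge1$.

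The new difficulty is that an augmentation could replace a heavy element by a light one from the same group. We prevent this by giving each occupied group a label, below which its representative may not fall. The procedure LABEL does this for auxiliary weights $g:E\to\mathbb Q_{\ge0}$, which we choose later. For $X\subseteq E$, let $N(X)$ be the matroid on $E$ whose independent sets are the rainbow subsets of $X$.

```
LABEL(g)
1  S ← ∅, and ℓ(G) ← 0 for every group G
2  for each distinct positive value θ of g, in decreasing order
3      do E_θ ← { a : g(a) ≥ max(θ, ℓ(G(a))) }
4         while S has a p-augmentation S' in N(E_θ)
5             do S ← S'
6         ℓ(G) ← θ for every group G that meets S and has ℓ(G) = 0
7  return S and ℓ
```

**Fig. 2.** Augmenting subject to labels

Call an element $a$ *blocked* if $g(a)<\ell(G(a))$ for the final labels. Put $u(a)=0$ if $a$ is blocked, and $u(a)=g(a)$ otherwise.

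**Lemma 4.** *LABEL returns a feasible rainbow set $S$ that meets exactly the groups with positive labels and contains no blocked element. Moreover,*
$$u(O)\le\kappa\sum_G\ell(G).$$

*Proof.* We show that the first assertion holds between phases, with respect to the current labels. When phase $\theta$ begins, all positive labels exceed $\theta$, so $S\subseteq E_\theta$ and $S$ is independent in $N(E_\theta)$. An augmentation lies in $E_\theta$, and it meets every group met by $S$ because it spans $S$. Hence the assertion holds again after line 6.

Labels never decrease. The set $\{o\in O:u(o)\ge\theta\}$ is therefore a feasible rainbow subset of $E_\theta$. At the end of phase $\theta$, the size of $S$ equals the number of groups whose final label is at least $\theta$. By Theorem 1(i),
$$|\{o\in O:u(o)\ge\theta\}|\le\kappa\,|\{G:\ell(G)\ge\theta\}|.$$
All positive values of $u$ and $\ell$ are values of $g$, so this inequality holds for every real $\theta>0$. Integrating over $\theta$ completes the proof. $\square$

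Lemma 4 does not account for the blocked elements of $O$. To pay for them, we discount each weight by an estimate of the value that the element would block. A *forecast* is a vector in
$$P=\Big\{x\in\mathbb R_{\ge0}^E:\ \sum_{a\in G}x(a)\le1\text{ for every group }G\Big\}.$$
The indicator vector $\chi$ of $O$ belongs to $P$.

Given a forecast $x$, we define $g$ separately on each group. List the group as $a_1,\dots,a_q$ in order of nondecreasing weight, and write $w_i,x_i,g_i$ for the values at $a_i$. Starting from $g_0=\Gamma_0=0$, set
$$g_i=\max\Big\{g_{i-1},\ w_i-\frac{\Gamma_{i-1}}\kappa\Big\},\qquad \Gamma_i=\Gamma_{i-1}+x_ig_i. \tag{5}$$
The sequence $g_i$ is nondecreasing, and induction gives $0\le g_i\le w_i$. The maximum in (5) can create ties. These cause no loss in Lemma 4, because an element whose $g$-value equals its group's label is not blocked.

**Lemma 5.** *For every forecast $x$ and group $G$, the weights defined by (5) have the following properties.*

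*(i) If $a\in G$ and $0<\lambda\le g(a)$, then*
$$\kappa w(a)\ \ge\ \kappa\lambda+\sum_{b\in G:\ g(b)<\lambda}x(b)g(b).$$

*(ii) $\sum_{a\in G}x(a)g(a)\ge\kappa\gamma\sum_{a\in G}x(a)w(a)$.*

*Proof.* For (i), let $a=a_i$, and let $j$ be the first index with $g_j\ge\lambda$. Then $1\le j\le i$ and $g_j>g_{j-1}$, so $g_j=w_j-\Gamma_{j-1}/\kappa$. The sum in (i) is $\Gamma_{j-1}$, and
$$\kappa\lambda+\Gamma_{j-1}\le\kappa g_j+\Gamma_{j-1}=\kappa w_j\le\kappa w_i.$$

For (ii), put $\xi=\sum_ix_i\le1$. We may assume $\xi>0$. By (5),
$$\Gamma_i\ge(1-x_i/\kappa)\,\Gamma_{i-1}+x_iw_i .$$
All the factors $1-x_i/\kappa$ lie in $[0,1]$. With $\pi_i=\prod_{j>i}(1-x_j/\kappa)$, unrolling the recursion gives $\Gamma_q\ge\sum_ix_iw_i\pi_i$.

Both $w_i$ and $\pi_i$ are nondecreasing in $i$, so $\sum_{i,j}x_ix_j(w_i-w_j)(\pi_i-\pi_j)\ge0$. Expanding this sum gives Chebyshev's inequality, and hence
$$\Gamma_q\ \ge\ \frac1\xi\Big(\sum_ix_iw_i\Big)\Big(\sum_ix_i\pi_i\Big).$$
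Since $x_i\pi_i=\kappa(\pi_i-\pi_{i-1})$, we have
$$\sum_ix_i\pi_i=\kappa(1-\pi_0)\ge\kappa\big(1-e^{-\xi/\kappa}\big)\ge\kappa\gamma\xi .$$
The last step uses the concavity of $1-e^{-\xi/\kappa}$ on $[0,1]$. $\square$

Run LABEL with these weights. For each $s\in S$, apply Lemma 5(i) with $a=s$ and $\lambda=\ell(G(s))$. Groups with label 0 have no blocked elements, so adding the inequalities gives
$$\kappa w(S)\ \ge\ \kappa\sum_G\ell(G)+\langle g-u,x\rangle .$$
By Lemma 4 and Lemma 5(ii), the right side is at least $\langle u,\chi-x\rangle+\kappa\gamma\langle w,x\rangle$. Rearranging,
$$w(S)\ \ge\ \gamma\,w(O)-\langle z,\,x-\chi\rangle,\qquad\text{where } z=\frac u\kappa-\gamma w\in[-1,1]^E. \tag{6}$$

The vector $z$ does not depend on $O$. If $S$ falls short of the factor $\gamma$, then (6) shows that a small step in the direction $-z$ brings the forecast closer to $\chi$. This leads to the algorithm in Fig. 3.

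```
FORECAST(L, w)
1  m ← ⌈4n/ε⌉, and x ← 0
2  repeat m² times
3      compute g from x by (5)
4      run LABEL(g) and record the set S
5      round each entry of z = u/κ − γw, with error at most 1/m,
           to a multiple of 1/m in [−1, 1]; call the result y
6      x ← the Euclidean projection of x − y/m onto P
7  return the recorded set of largest weight w
```

**Fig. 3.** A $(1-e^{-1/k}-\epsilon)$-factor algorithm for weighted rainbow sets

*Proof of Theorem 3.* Choose $d$ so that $1/\sigma\le\epsilon/2$. Use a superscript $t$ for the values in round $t$. We follow the usual analysis of online gradient descent [18]. Projection onto $P$ does not increase the distance to $\chi\in P$, and $\|y^t\|^2\le n$. Thus
$$\|x^{t+1}-\chi\|^2\le\|x^t-\chi\|^2-\frac2m\langle y^t,x^t-\chi\rangle+\frac n{m^2}.$$
Add these inequalities over the $m^2$ rounds and use $\|x^1-\chi\|^2\le n$. We obtain
$$\sum_t\langle y^t,x^t-\chi\rangle\le nm .$$
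Some round therefore has $\langle y^t,x^t-\chi\rangle\le n/m$. Every entry of $x^t-\chi$ lies in $[-1,1]$, so in that round
$$\langle z^t,x^t-\chi\rangle\le\frac{2n}m\le\frac\epsilon2\,w(O).$$
By (6), the recorded set has weight at least $(\gamma-\epsilon/2)\,w(O)$. Also,
$$\gamma\ \ge\ 1-e^{-1/k}-\Big(\frac1k-\frac1\kappa\Big)\ \ge\ 1-e^{-1/k}-\frac\epsilon2 .$$
This proves the approximation factor.

There are $O(n^2/\epsilon^2)$ rounds, and each call to LABEL takes $n^{O(p)}$ operations. Within a group, the projection subtracts a common nonnegative threshold and replaces negative entries by zero. The threshold is either zero or is determined by making the positive entries sum to 1. After the initial denominator $m$, each round therefore multiplies the common denominator in a group by at most $n$. So $x$ has polynomial bit length throughout, and by (5) so does $g$. $\square$

Theorem 3 also applies when an element can serve several groups. An *assignment valuation* is specified by a set $Q$ of slots and values $v(a,c)\in\mathbb Q_{\ge0}$ for $a\in E$ and $c\in Q$. Its value on $X$ is the maximum weight of a matching between $X$ and $Q$. These are also called OXS valuations [12], and they include all nonnegative linear functions.

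**Corollary 3.** *For fixed $k$ and $\epsilon>0$, the factor $1-e^{-1/k}-\epsilon$ can be attained in polynomial time for:*

*(i) maximizing an explicitly given assignment valuation over a $k$-extendible system;*

*(ii) maximizing a nonnegative linear function over the intersection of a $k$-extendible system with a transversal matroid given by its bipartite graph. This includes partition matroids with arbitrary capacities.*

*Proof.* For (i), use the ground set $E\times Q$. Declare a set of pairs feasible if their first coordinates are distinct and form a member of $\mathcal L$.

This system is $k$-extendible. Indeed, let $C\subseteq D$ be feasible sets of pairs, and suppose that $(a,c)\notin C$ can be added to $C$. If $D$ contains a pair with first coordinate $a$, that pair is not in $C$, and removing it makes room for $(a,c)$. Otherwise, apply Definition 1 to the first coordinates.

Group the pairs by their second coordinates and give them the weights $v$. Feasible rainbow sets are exactly the matchings whose elements form a member of $\mathcal L$, so Theorem 3 applies.

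For (ii), put $v(a,c)=w(a)$ on the edges of the bipartite graph and $v(a,c)=0$ elsewhere. Discard pairs of value zero from the output, and return the first coordinates of the remaining pairs. $\square$

## 5 Conclusion

Up to $\epsilon$, the factor $\frac1k$ for $k$-extendible systems holds for all order-invariant objectives. With unit weights it therefore survives the addition of any one matroid. With arbitrary weights and a transversal matroid we obtained $1-e^{-1/k}-\epsilon$. We do not claim that this second factor is optimal; for $k=1$ the problem is weighted matroid intersection and can be solved exactly.

Our methods leave open whether $\frac1{k+\epsilon}$ is attainable with arbitrary weights and an arbitrary matroid, and whether $1-e^{-1/k}-\epsilon$ is attainable for all monotone submodular functions. It would also be useful to remove the dependence on $k$ and $\epsilon$ from the exponent of the running time.
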